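# A Short Proof of the ½-Approximation for Bounded Color Matchings via Linear Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bounded Color Matching problem the edges of a graph carry profits and are partitioned into classes $E_1,\dots,E_k$ with integer bounds $w_1,\dots,w_k$. The task is to find a most profitable matching with at most $w_j$ edges in each $E_j$. Stamoulis gave a polynomial time $\frac12$-approximation for general graphs by constructing a $\frac12$-approximate convex decomposition of an optimal solution of the natural linear program. We give a short proof of this theorem through a stronger statement: every rational feasible point of the linear program can be written, in polynomial time, as an *exact* convex combination of linear forests that obey the color bounds. A linear forest is a union of two matchings, and the theorem follows. The proof rests on one counting argument, adapted from iterative relaxation, together with a constraint that keeps cycles out of the solution.

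## 1 Introduction

An optical fiber carries many signals at once, but interference limits the number of signals in each frequency band. Represent each requested connection by an edge, colored by its band. Choosing a most valuable set of disjoint connections is then the following problem [12].

**Bounded Color Matching (BCM):** The input is a simple undirected graph $G=(V,E)$, a partition $E=E_1\cup\dots\cup E_k$ into color classes, bounds $w_j\in\mathbb Z^+$ and profits $p_e\in\mathbb Q^+$. A matching $M$ is *feasible* if $|M\cap E_j|\le w_j$ for all $j\in[k]$. We seek a feasible matching of maximum profit.

Nomikos, Pagourtzis and Zachos [8] studied a two-color version in connection with wavelength assignment. Mastrolilli and Stamoulis [7] gave algorithms for any number of colors, including bi-criteria algorithms that may exceed the bounds.

Let $m=|E|$, let $\delta(v)$ be the set of edges at $v$, and write $x(S)=\sum_{e\in S}x_e$. The natural linear relaxation maximizes $p^Tx$ over

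$$P=\Big\{x\in[0,1]^E:\quad x(\delta(v))\le 1\ \ \forall v\in V,\qquad x(E_j)\le w_j\ \ \forall j\in[k]\Big\}.\tag{1}$$

Stamoulis [12, Theorem 2] showed that, for an optimal solution $x^*$, the vector $\frac12x^*$ can be decomposed into feasible matchings in polynomial time. No better factor is possible relative to (1). On a 4-cycle with two alternating colors, unit bounds and unit profits, the fractional optimum is 2 and the integral optimum is 1.

The proof in [12] uses Parekh's iterative packing [9]. So does the independent proof of Parekh and Pritchard [10], which builds on Chan and Lau [2], extends to hypergraph $b$-matchings, and is the simplest earlier proof we know. Both proofs find a constraint with small support, derive from it an ordering of the edges, and insert the edges one at a time into a weighted family of matchings, bounding the weight of the matchings that block each insertion. For bounds $w_j>1$ both also need an invariant that balances each color across the family, maintained by a case analysis ([12, Lemma 4], [10, Lemma 5]). The recent short argument of Cong and Zhao [3] for matchoids applies to BCM, but gives the factor $\frac37$.

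**Our Contribution:** A *linear forest* is the edge set of a union of vertex-disjoint paths, possibly empty. Call it *admissible* if it has at most $w_j$ edges in each $E_j$. We show that every rational $x\in P$ can be written in polynomial time as a convex combination of admissible linear forests. Taking alternate edges on each path gives the theorem of [12]. The proof needs no edge ordering, no insertion step, no estimate of blocking matchings and no balancing invariant. The color bounds enter only through their integrality. On the other hand, we solve polynomially many linear programs where [10, 12] solve one, and we claim no gain in running time.

The method is iterative relaxation, due to Singh and Lau [11]. The count in Lemma 3, including its equality case, is adapted from Linhares, Olver, Swamy and Zenklusen [6, Lemma 7 of the arXiv version]. It goes back to Bansal, Khandekar and Nagarajan [1] and to Király, Lau and Singh [5]. The results of [5, 6] give a subgraph of maximum degree two that obeys the color bounds and has profit at least $p^Tx^*$. In bipartite graphs this already yields the factor $\frac12$. In general graphs the subgraph may contain odd cycles, and a matching may keep only a third of a triangle. Our addition is constraint (c) below. It excludes cycles, it already holds whenever it has to be imposed, and it costs nothing in the count.

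## 2 A $\frac12$ Approximation Based on Linear Forests

Write $\chi^S$ for the incidence vector of $S\subseteq E$, and let $\mathsf{supp}(x)=\{e: x_e\neq0\}$. We use two standard tools. One is that basic solutions of linear programs can be found in polynomial time. The other is the algorithmic form of Carathéodory's theorem.

**Theorem 1 (Carathéodory; see [4, Theorem 6.5.11]).** *Given a polytope in $\mathbb R^m$ described by a list of rational inequalities, and a rational point $z$ in it, one can find in polynomial time at most $m+1$ extreme points of the polytope whose convex hull contains $z$.*

A *$\frac12$-approximate convex decomposition* of $x$ is an expression of $\frac12x$ as a convex combination of incidence vectors of feasible matchings. To obtain one, it is enough to decompose $x$ into forests.

**Lemma 1.** *Given a convex combination $x=\sum_{i=1}^r\lambda_i\chi^{F_i}$ of admissible linear forests, one can find in polynomial time a $\frac12$-approximate convex decomposition of $x$ with at most $2r$ matchings. One of these matchings has profit at least $\frac12p^Tx$.*

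*Proof.* Along each path of $F_i$, put the edges alternately into $M_i$ and $M_i'$. Both sets are matchings, and they are feasible because they are subsets of $F_i$. We have

$$\tfrac12x=\sum_{i=1}^r\Big(\tfrac{\lambda_i}{2}\chi^{M_i}+\tfrac{\lambda_i}{2}\chi^{M_i'}\Big),$$

and the coefficients sum to 1. Multiplying by $p^T$ shows that the weighted average profit of these matchings is $\frac12p^Tx$. ∎

To find the forests we attach a polytope to each edge set $F\subseteq E$. A *cycle component* of $F$ is the edge set of a connected component of $(V,F)$ that is a cycle. Let $Q(F)$ consist of all $z\in[0,1]^E$ with $\mathsf{supp}(z)\subseteq F$ that satisfy

$$\begin{aligned}
&\text{(a)}\quad z(E_j)\le w_j &&\text{for every color } j,\\
&\text{(b)}\quad z(\delta(v))\le 1 &&\text{for every vertex } v \text{ with } \deg_F(v)\ge3,\\
&\text{(c)}\quad z(C)\le |C|-1 &&\text{for every cycle component } C \text{ of } F.
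\end{aligned}$$

We need two facts about these polytopes. The first is that edges of value zero can always be deleted.

**Lemma 2.** *If $z\in P$, or if $z\in Q(F)$ for some $F$, then $z\in Q(\mathsf{supp}(z))$.*

*Proof.* Constraints (a) and (b) are inherited, since deleting edges does not raise degrees. Let $C$ be a cycle component of $\mathsf{supp}(z)$. If $z\in Q(F)$ and $C$ is also a cycle component of $F$, then (c) is inherited too. Otherwise $C$ has a vertex $v$ with $z(\delta(v))\le1$. Indeed, for $z\in P$ any vertex will do, and for $z\in Q(F)$ some vertex of $C$ meets an edge of $F\setminus C$ and so is subject to (b). The two edges of $C$ at $v$ have total value at most 1, so $z(C)\le 1+(|C|-2)$. ∎

The second is that an extreme point with no edge to delete is already a forest.

**Lemma 3.** *If $z$ is an extreme point of $Q(F)$ and $\mathsf{supp}(z)=F$, then $z=\chi^F$ and $F$ is an admissible linear forest.*

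*Proof.* Suppose that $D=\{e\in F: z_e<1\}$ is not empty. Restrict to the coordinates in $D$ the rows of those constraints (a)–(c) that are tight at $z$. These rows span $\mathbb R^D$. Otherwise some nonzero $d$ supported on $D$ would be orthogonal to all of them, and $z\pm\varepsilon d$ would lie in $Q(F)$ for small $\varepsilon>0$. Choose $|D|$ linearly independent rows among them. Tightness gives, for a chosen row of each type,

$$\begin{aligned}
&\text{(a)}\quad \sum_{e\in E_j\cap D}z_e\;=\;w_j-|E_j\cap (F\setminus D)|\;\ge\;1,\\
&\text{(b)}\quad \sum_{e\in\delta(v)\cap D}\tfrac12(1-z_e)\;=\;\tfrac12\big(\deg_F(v)-1\big)\;\ge\;1,\\
&\text{(c)}\quad \sum_{e\in C\cap D}(1-z_e)\;=\;|C|-z(C)\;=\;1.
\end{aligned}$$

The first inequality holds because the sum is an integer, and is positive since a chosen row is nonzero.

Let $\alpha\in\mathbb R^D$ be the sum of the chosen rows of type (a). Let $\beta\in\mathbb R^D$ be half the sum of the chosen rows of type (b), plus the sum of the chosen rows of type (c). Each edge has one color, so $\alpha_e\le1$. An edge of a cycle component lies in one constraint (c) and in no constraint (b). Any other edge lies in no constraint (c) and in at most two constraints (b). Hence $\beta_e\le1$. Summing the displayed bounds over the $|D|$ chosen rows gives

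$$|D|\;\le\;\sum_{e\in D}\big(\alpha_ez_e+\beta_e(1-z_e)\big)\;\le\;|D|.$$

Since $0<z_e<1$ on $D$, this forces $\alpha_e=\beta_e=1$ for every $e\in D$. But then $\alpha-\beta=0$ is a nontrivial linear dependence among the chosen rows, a contradiction.

Thus $z=\chi^F$. Now (b) shows that $F$ has no vertex of degree three or more, (c) shows that it has no cycle component, and (a) shows that it obeys the color bounds. ∎

Call a vector *finished* if it is the incidence vector of an admissible linear forest. By Lemmas 2 and 3, a point of $P$ or of some $Q(F)$ is a convex combination of points that are finished or have smaller support. The algorithm repeats this step and discards surplus points as it goes.

1. Given a rational $x\in P$, set $Z=\{x\}$ and $\lambda_x=1$.
2. While $Z$ contains an unfinished point:
   - (i) Using Theorem 1, replace each unfinished $z\in Z$ by at most $m+1$ extreme points of $Q(\mathsf{supp}(z))$ whose convex hull contains $z$.
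   - (ii) Find a basic feasible solution $\lambda$ of the system $\sum_{z\in Z}\lambda_zz=x$, $\sum_{z\in Z}\lambda_z=1$, $\lambda\ge0$. Remove from $Z$ all points with $\lambda_z=0$.
3. Output $Z$ and $\lambda$.

**Theorem 2.** *For any BCM instance and any rational $x\in P$, the algorithm writes $x$ in deterministic polynomial time as a convex combination of at most $m+1$ admissible linear forests. Consequently, a $\frac12$-approximate convex decomposition of $x$ can be constructed in polynomial time, and weighted BCM in general graphs has a polynomial time algorithm that returns a feasible matching of profit at least half the optimum of (1).*

*Proof.* Every point of $Z$ is $x$ or an extreme point of some $Q(F)$. By Lemma 2, step (i) is therefore possible. It keeps $x$ in the convex hull of $Z$, so step (ii) is possible too. The system in (ii) has $m+1$ equations, so at most $m+1$ points survive each round.

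By Lemma 3, a point that replaces $z$ is finished or has strictly smaller support than $z$. After $t$ rounds, every unfinished point thus has at most $m-t$ nonzero coordinates. The zero vector is finished, so there are at most $m$ rounds.

The set $Z$ never has more than $(m+1)^2$ points. Each $Q(F)$ is given by $O(k+|V|+m)$ explicit inequalities, with coefficients in $\{0,\pm1\}$ and integer right-hand sides at most $\max\{m,w_1,\dots,w_k\}$. By Cramer's rule its extreme points have polynomial encoding length, with a bound independent of the round. The multipliers are computed afresh in each round from these points and $x$. Hence the algorithm runs in polynomial time.

Lemma 1 turns the output into a $\frac12$-approximate convex decomposition of $x$. Finally, take $x$ to be an optimal basic solution $x^*$ of (1). The best matching in the decomposition has profit at least $\frac12p^Tx^*$, and $p^Tx^*$ is at least the profit of every feasible matching. ∎

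If only the matching is wanted, a single point suffices and Theorem 1 is not needed. Start with $z=x^*$. While $z$ is unfinished, replace it by an extreme point of $Q(\mathsf{supp}(z))$ of maximum profit. The profit never decreases, by Lemma 2, and the process stops within $m$ steps, by Lemma 3. Return the better of the two matchings in the final forest.
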